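\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\Ct}{\tilde C}
\newcommand{\openI}{\left]-1,1\right[}

\title{\textsc{A short proof of the projection formula\\ for bilinear constraint sets}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Bauschke, Krishan Lal and Wang determined the projection onto the set of pairs of vectors with a prescribed inner product in a Hilbert space. We derive their formula, in all cases, by expanding one square and interpolating linearly. The only tool from analysis is the intermediate value theorem, and completeness of the space is not needed.
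\end{abstract}

\section{Introduction}

In what follows,
\[
\boxed{\text{$X$ is a real inner product space and $\gamma\in\RR$.}}
\]
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and the norm, and we equip $X\times X$ with the norm given by $\|(x,y)\|^2=\|x\|^2+\|y\|^2$. Our subject is the \emph{bilinear constraint set}
\[
\boxed{C_\gamma:=\big\{(x,y)\in X\times X \;\big|\; \scal{x}{y}=\gamma\big\}.}
\]
Projecting onto this set is a basic step in Elser's learning algorithms, and \cite[Appendix~B]{Elser} treats generic points when $X=\RR^n$. Bauschke, Krishan Lal and Wang found the projection of every point when $X$ is a Hilbert space, first for $\gamma=0$ in \cite{cross} and then for $\gamma\neq0$ in \cite{BLW}. The main result of the latter paper is \cite[Theorem~4.1]{BLW}. Its proof rotates and rescales the problem, shows that a minimizer exists, applies the Lagrange multiplier rule, and then discards the stationary points that are not optimal.

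The problem also belongs to the theory of quadratic programs with one quadratic constraint. In finite dimensions, Mor\'e \cite{More} characterized their global minimizers, under mild hypotheses, as the feasible stationary points of a convex Lagrangian. To find these points, one usually diagonalizes the constraint, solves a scalar ``secular'' equation for the multiplier, and examines separately the multipliers that make the Hessian singular; see, e.g., \cite[Appendix~B]{ParkBoyd}. Related treatments are \cite{ACG} and, in Hilbert spaces, \cite{GMM}.

\emph{Our aim is a short and self-contained proof of \cite[Theorem~4.1]{BLW} that settles the singular cases first and obtains all others from them.}

The singular cases occur on the two diagonals of $X\times X$. The distance from $(x,y)\in C_\gamma$ to a point $(z,z)$ depends on $(x,y)$ only through the sum $x+y$, and the distance to $(z,-z)$ only through the difference $x-y$. Since a pair is determined by its sum and its difference, interpolation between the diagonals gives existence and uniqueness of the nearest point at the same time.

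Section~\ref{s:general} makes these two observations precise, and Section~\ref{s:main} deduces the theorem. In Section~\ref{s:other}, isometries carry the result over to $\gamma<0$ and to hyperbolas. For $C\subseteq X\times X$, we denote by $P_C(w)$ the possibly empty set of points of $C$ nearest to $w$. In a formula containing $\pm$ or $\mp$, either all upper or all lower signs are taken. We assume that $X\neq\{0\}$; otherwise, for $\gamma\neq0$, the formulas below reduce to $\varnothing=\varnothing$.

\section{Two general properties of $C_\gamma$}\label{s:general}

The sign of $\gamma$ plays no role in this section. We begin on the diagonals.

\begin{proposition}\label{p:diag}
Let $z\in X$. Every $(x,y)\in C_\gamma$ satisfies
\begin{equation}\label{e:key}
\|(x,y)-(z,\pm z)\|^2=\|x\pm y-z\|^2+\|z\|^2\mp2\gamma.
\end{equation}
Consequently,
\[
P_{C_\gamma}(z,\pm z)=\big\{(x,y)\in C_\gamma \;\big|\; x\pm y=z\big\}
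\]
whenever the set on the right is nonempty.
\end{proposition}

\begin{proof}
Since $\scal{x}{y}=\gamma$, both sides of \eqref{e:key} expand to $\|x\|^2+\|y\|^2-2\scal{x\pm y}{z}+2\|z\|^2$. The right side is at least $\|z\|^2\mp2\gamma$, with equality exactly when $x\pm y=z$.
\end{proof}

Next we interpolate.

\begin{proposition}\label{p:segment}
Let $(a,b)\in C_\gamma$ and $\lambda\in\openI$. Then
\[
P_{C_\gamma}(a+\lambda b,\,b+\lambda a)=\{(a,b)\}.
\]
\end{proposition}

\begin{proof}
Fix $(x,y)\in C_\gamma\setminus\{(a,b)\}$. For $t\in\RR$, put $w_t:=(a+tb,\,b+ta)$ and
\[
\varphi(t):=\|(x,y)-w_t\|^2-\|(a,b)-w_t\|^2.
\]
The terms $\|w_t\|^2$ cancel, so $\varphi$ is affine. Because $w_{\pm1}=(z,\pm z)$ with $z=a\pm b$, identity \eqref{e:key} gives
\[
\varphi(\pm1)=\|(x\pm y)-(a\pm b)\|^2.
\]
These two numbers are nonnegative, and they are not both zero since $(x,y)\neq(a,b)$. Hence $\varphi(\lambda)>0$.
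\end{proof}

\begin{remark}
The ingredients are classical. The cancellation of $\|w_t\|^2$ is the usual reason why Voronoi cells are convex. For $X=\RR$ and $\gamma\neq0$, the picture comes from the geometry of conics: the part of a normal to a rectangular hyperbola that lies between the two axes, here $[w_{-1},w_1]$, is bisected by the curve. In the language of optimization, \eqref{e:key} completes the square in the Lagrangian at the multipliers $\pm1$, and the conclusions of both propositions are instances of Lagrangian sufficiency, as in \cite{More}. We claim no new optimality criterion, only the derivation of the whole projection formula from \eqref{e:key}.
\end{remark}

\section{Projections onto $C_\gamma$ when $\gamma\geq0$}\label{s:main}

We can now prove the main result. For a Hilbert space $X$ and $\gamma>0$, it is \cite[Theorem~4.1]{BLW}.

\begin{theorem}\label{t:main}
Suppose that $\gamma\geq0$, and let $x_0,y_0\in X$.
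\begin{enumerate}[(i)]
\item If $x_0\neq\pm y_0$, set $p:=2\scal{x_0}{y_0}$ and $q:=\|x_0\|^2+\|y_0\|^2$. Then
\begin{equation}\label{e:H}
H(\lambda):=\frac{(\lambda^2+1)p-2\lambda q}{2(1-\lambda^2)^2}-\gamma
\end{equation}
has exactly one zero $\lambda$ in $\openI$, and
\[
P_{C_\gamma}(x_0,y_0)=\left\{\left(\frac{x_0-\lambda y_0}{1-\lambda^2},\ \frac{y_0-\lambda x_0}{1-\lambda^2}\right)\right\}.
\]
\item If $x_0=-y_0$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\left(\frac{x_0}{2}+\frac{u}{\sqrt2},\ -\frac{x_0}{2}+\frac{u}{\sqrt2}\right)\;\middle|\; u\in X,\ \|u\|^2=2\gamma+\frac{\|x_0\|^2}{2}\right\}.
\]
\item a) If $x_0=y_0$ and $\|x_0\|\geq2\sqrt\gamma$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\left(\frac{x_0}{2}-\frac{v}{\sqrt2},\ \frac{x_0}{2}+\frac{v}{\sqrt2}\right)\;\middle|\; v\in X,\ \|v\|^2=\frac{\|x_0\|^2}{2}-2\gamma\right\}.
\]
b) If $x_0=y_0$ and $0<\|x_0\|<2\sqrt\gamma$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\frac{\sqrt\gamma}{\|x_0\|}\,(x_0,x_0)\right\}.
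\]
\end{enumerate}
These cases are exhaustive, and $P_{C_\gamma}(x_0,y_0)$ is nonempty in each of them.
\end{theorem}

\begin{proof}
(i): For $\lambda\in\openI$, put $a:=(x_0-\lambda y_0)/(1-\lambda^2)$ and $b:=(y_0-\lambda x_0)/(1-\lambda^2)$, so that
\begin{equation}\label{e:ab}
(a+\lambda b,\,b+\lambda a)=(x_0,y_0)
\quad\text{and}\quad
a\pm b=\frac{x_0\pm y_0}{1\pm\lambda}.
\end{equation}
Computing $\scal{a}{b}$ first directly and then from $4\scal{a}{b}=\|a+b\|^2-\|a-b\|^2$, we find
\begin{equation}\label{e:secular}
H(\lambda)=\scal{a}{b}-\gamma
=\frac{\|x_0+y_0\|^2}{4(1+\lambda)^2}-\frac{\|x_0-y_0\|^2}{4(1-\lambda)^2}-\gamma.
\end{equation}
Both numerators are positive. Thus the continuous function $H$ decreases strictly from $+\infty$ to $-\infty$ on $\openI$, and it has exactly one zero there. At this zero, $(a,b)\in C_\gamma$ and Proposition~\ref{p:segment} applies.

(ii): The pairs $(x,y)$ with $x-y=x_0$ are $\big(\frac{x_0}{2}+\frac{u}{\sqrt2},-\frac{x_0}{2}+\frac{u}{\sqrt2}\big)$, where $u\in X$, and they have $\scal{x}{y}=\frac12\|u\|^2-\frac14\|x_0\|^2$. The stated set is therefore $\{(x,y)\in C_\gamma\mid x-y=x_0\}$. It is nonempty because $\gamma\geq0$, so Proposition~\ref{p:diag} applies.

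(iii)\,a): The pairs $(x,y)$ with $x+y=x_0$ are $\big(\frac{x_0}{2}-\frac{v}{\sqrt2},\frac{x_0}{2}+\frac{v}{\sqrt2}\big)$, where $v\in X$, and they have $\scal{x}{y}=\frac14\|x_0\|^2-\frac12\|v\|^2$. The stated set is therefore $\{(x,y)\in C_\gamma\mid x+y=x_0\}$. It is nonempty because $\|x_0\|^2\geq4\gamma$, so Proposition~\ref{p:diag} applies.

(iii)\,b): Use Proposition~\ref{p:segment} with $a=b=\sqrt\gamma\,x_0/\|x_0\|$ and $\lambda=\|x_0\|/\sqrt\gamma-1\in\openI$.
\end{proof}

\begin{remark}
The proof compares the proposed nearest points directly with all points of $C_\gamma$, so it uses no necessary condition for optimality. This removes the existence argument \cite[Proposition~3.3]{BLW}, the multiplier rule, the bound on the multiplier \cite[Lemma~3.4]{BLW}, and the comparison of stationary points in \cite[Theorem~3.8]{BLW}. The auxiliary problems of \cite[Proposition~3.2]{BLW} are not needed either. The estimate of $H'$ in \cite[Proposition~3.5]{BLW} is replaced by \eqref{e:secular}, which is the customary form of a secular equation. Compared with the general method described in the introduction, there is no operator to diagonalize, no Hessian to test for semidefiniteness, and no appeal to duality.
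\end{remark}

\begin{remark}
For $\gamma=0$, Theorem~\ref{t:main} gives the projection onto the cross, which was found in \cite[Theorem~4.4]{cross} with another parametrization of the multivalued case. Case (iii)\,b) is then void, and \eqref{e:secular} shows that the zero in (i) is
\[
\lambda=\frac{\|x_0+y_0\|-\|x_0-y_0\|}{\|x_0+y_0\|+\|x_0-y_0\|}.
\]
\end{remark}

\section{Projections onto $C_\gamma$ when $\gamma<0$, and onto hyperbolas}\label{s:other}

For completeness, we recover the other projection formulas of \cite{BLW}, using the same isometries as that paper. If $T$ is a surjective isometry of $X\times X$, then
\begin{equation}\label{e:iso}
P_{T(C)}(Tw)=T\big(P_C(w)\big)
\end{equation}
for every $C\subseteq X\times X$ and $w\in X\times X$. The first consequence is \cite[Theorem~5.2]{BLW}.

\begin{theorem}\label{t:negative}
Suppose that $\gamma<0$, and let $x_0,y_0\in X$.
\begin{enumerate}[(i)]
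\item If $x_0\neq\pm y_0$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\left(\frac{x_0+\lambda y_0}{1-\lambda^2},\ \frac{y_0+\lambda x_0}{1-\lambda^2}\right)\right\},
\]
where $\lambda$ is the only zero in $\openI$ of the function \eqref{e:H} formed with $p=-2\scal{x_0}{y_0}$, $q=\|x_0\|^2+\|y_0\|^2$, and $-\gamma$ in place of $\gamma$.
\item If $x_0=y_0$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\left(\frac{x_0}{2}+\frac{u}{\sqrt2},\ \frac{x_0}{2}-\frac{u}{\sqrt2}\right)\;\middle|\; u\in X,\ \|u\|^2=\frac{\|x_0\|^2}{2}-2\gamma\right\}.
\]
\item a) If $x_0=-y_0$ and $\|x_0\|\geq2\sqrt{-\gamma}$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\left(\frac{x_0}{2}-\frac{v}{\sqrt2},\ -\frac{x_0}{2}-\frac{v}{\sqrt2}\right)\;\middle|\; v\in X,\ \|v\|^2=\frac{\|x_0\|^2}{2}+2\gamma\right\}.
\]
b) If $x_0=-y_0$ and $0<\|x_0\|<2\sqrt{-\gamma}$, then
\[
P_{C_\gamma}(x_0,y_0)=\left\{\frac{\sqrt{-\gamma}}{\|x_0\|}\,(x_0,-x_0)\right\}.
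\]
\end{enumerate}
\end{theorem}

\begin{proof}
The isometry $T(x,y):=(x,-y)$ maps $C_{-\gamma}$ onto $C_\gamma$. By \eqref{e:iso}, we obtain $P_{C_\gamma}(x_0,y_0)$ by reading off $P_{C_{-\gamma}}(x_0,-y_0)$ from Theorem~\ref{t:main} and negating the second component.
\end{proof}

The second consequence is \cite[Theorem~3.9]{BLW}, which concerns the hyperbola
\[
\Ct_\gamma:=\big\{(u,v)\in X\times X \;\big|\; \|u\|^2-\|v\|^2=2\gamma\big\}.
\]

\begin{theorem}\label{t:hyperbola}
Suppose that $\gamma\geq0$, and let $u_0,v_0\in X$.
\begin{enumerate}[(i)]
\item If $u_0\neq0$ and $v_0\neq0$, then
\[
P_{\Ct_\gamma}(u_0,v_0)=\left\{\left(\frac{u_0}{1+\lambda},\ \frac{v_0}{1-\lambda}\right)\right\},
\]
where $\lambda$ is the only zero in $\openI$ of the function \eqref{e:H} formed with $p=\|u_0\|^2-\|v_0\|^2$ and $q=\|u_0\|^2+\|v_0\|^2$.
\item If $u_0=0$, then
\[
P_{\Ct_\gamma}(u_0,v_0)=\big\{(u,v_0/2)\;\big|\;u\in X,\ \|u\|^2=2\gamma+\|v_0\|^2/4\big\}.
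\]
\item a) If $v_0=0$ and $\|u_0\|\geq2\sqrt{2\gamma}$, then
\[
P_{\Ct_\gamma}(u_0,v_0)=\big\{(u_0/2,v)\;\big|\;v\in X,\ \|v\|^2=\|u_0\|^2/4-2\gamma\big\}.
\]
b) If $v_0=0$ and $0<\|u_0\|<2\sqrt{2\gamma}$, then
\[
P_{\Ct_\gamma}(u_0,v_0)=\big\{\big(\sqrt{2\gamma}\,u_0/\|u_0\|,\,0\big)\big\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The rotation $T(x,y):=(x+y,\,y-x)/\sqrt2$ is a surjective isometry that maps $C_\gamma$ onto $\Ct_\gamma$. Write $(u_0,v_0)=T(x_0,y_0)$. The cases above then match those of Theorem~\ref{t:main}, with the same $p$ and $q$. By \eqref{e:iso}, we only have to apply $T$ to the sets listed there. This gives the stated formulas, by \eqref{e:ab} in case (i), by $v_0=-\sqrt2\,x_0$ in case (ii), and by $u_0=\sqrt2\,x_0$ in case (iii).
\end{proof}

\begin{remark}
For $\gamma<0$, the isometry $(u,v)\mapsto(v,u)$ maps $\Ct_{-\gamma}$ onto $\Ct_\gamma$. Hence $P_{\Ct_\gamma}(u_0,v_0)$ is obtained from $P_{\Ct_{-\gamma}}(v_0,u_0)$ by exchanging the components, which yields \cite[Theorem~5.1]{BLW}.
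\end{remark}

\begin{thebibliography}{9}

\bibitem{ACG}
C.~Albers, F.~Critchley, and J.~Gower,
Explicit minimisation of a convex quadratic under a general quadratic constraint: a global, analytic approach (2017),
\url{https://arxiv.org/abs/1707.06467}.

\bibitem{cross}
H.H.~Bauschke, M.~Krishan Lal, and X.~Wang,
The projection onto the cross (2021),
\url{https://arxiv.org/abs/2108.04382}.

\bibitem{BLW}
H.H.~Bauschke, M.~Krishan Lal, and X.~Wang,
Projections onto hyperbolas or bilinear constraint sets in Hilbert spaces (2021),
\url{https://arxiv.org/abs/2112.02181}.

\bibitem{Elser}
V.~Elser,
Learning without loss,
\emph{Fixed Point Theory and Algorithms for Sciences and Engineering} 2021, article 12.

\bibitem{GMM}
S.~Gonzalez Zerbo, A.~Maestripieri, and F.~Mart\'inez Per\'ia,
Quadratic programming with one quadratic constraint in Hilbert spaces (2023),
\url{https://arxiv.org/abs/2303.05204}.

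\bibitem{More}
J.J.~Mor\'e,
Generalizations of the trust region problem,
\emph{Optimization Methods and Software} 2 (1993), 189--209.

\bibitem{ParkBoyd}
J.~Park and S.~Boyd,
General heuristics for nonconvex quadratically constrained quadratic programming (2017),
\url{https://arxiv.org/abs/1703.07870}.

\end{thebibliography}

\end{document}
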